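\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\fN}{\mathfrak{N}}
\newcommand{\fX}{\mathfrak{X}}

\title{A short proof of existence and regularity\\ for the matrix normal Stein equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaunt, Ouimet and Richards showed that a semigroup integral solves the matrix normal Stein equation when the test function is H\"older continuous or has Lipschitz derivatives of some order, and they bounded the solution and its derivatives. We give a short, self-contained proof of both of their theorems, with the same constants. Convergence of the integral is proved without using any smoothness of the test function. One differentiation of the Gaussian kernel gives a gradient bound that is integrable over the whole time axis, and stationarity turns it into a bound on the integrand. This replaces both a contraction lemma for probability measures and a separate coupling argument, and it covers every continuous test function of at most exponential growth. The same bound justifies differentiating the solution, after which the six regularity estimates follow from one formula.
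\end{abstract}

\section{Introduction}\label{sec:intro}

Stein's method \cite{Stein} compares the law of a random element $W$ with a target law $\gamma$ by solving an equation $\mathcal{A}f_h=h-\gamma(h)$, where $h$ is a test function with mean $\gamma(h)$ and $\mathcal{A}$ is an operator that characterizes $\gamma$. The error $\EE[h(W)]-\gamma(h)$ then equals $\EE[\mathcal{A}f_h(W)]$. To estimate this quantity, one must know that $f_h$ exists and how large its derivatives are. For Gaussian targets, Barbour \cite{Barbour} and G\"otze \cite{Gotze} took $\mathcal{A}$ to be the generator of an Ornstein--Uhlenbeck semigroup $(\cP_t)_{t\geq0}$, and obtained $f_h$ by integrating $\gamma(h)-\cP_th$ over $t>0$.

Gaunt, Ouimet and Richards \cite{GOR} carried out this program for the matrix normal distribution. Their Theorem~1 solves the Stein equation for two kinds of test functions, those that are $\alpha$-H\"older and those with Lipschitz derivatives of order $p$, and it bounds the solution in the first case. Their Theorem~2 gives six bounds on the derivatives of the solution. Gaunt and Ouimet \cite{GO} have since deduced the corresponding results for the symmetric matrix normal distribution from these two theorems.

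The earlier proofs closest to ours rely on the regularity of $h$. Meckes \cite[Lemma~1]{Meckes} treats smooth Lipschitz functions of a vector, and proves that the integral converges by coupling the transition law with the stationary law. Gallou\"et, Mijoule and Swan \cite[Proposition~2.1]{GMS} obtain the equation in differential form for H\"older functions, using second derivatives of the kernel and the heat equation. To cover both of its classes, the proof in \cite{GOR} runs twice. For H\"older functions it adapts an argument of Fang, Shao and Xu \cite[Proposition~6.1]{FSX}, based on a contraction lemma for probability measures. For the second class it uses a weighted bound on the increments of $h$, another coupling, and a continuity argument in $L^{p+1}$. The Gaussian kernel is then differentiated separately, to prove the regularity theorem.

Our aim is to show that this last computation, if it is done first, makes both existence arguments unnecessary. For any Borel function $h$ of at most exponential growth, it bounds the gradient of $\cP_th$ at $X$ by $Ce^{C\|X\|_F}(e^{2t}-1)^{-1/2}$. Since $\gamma$ is stationary, $\gamma(h)$ is an average of values of $\cP_th$. Hence, with $\fN\sim\gamma$, the mean value theorem gives
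\[
|\cP_th(X)-\gamma(h)|\leq \EE\big[|\cP_th(X)-\cP_th(\fN)|\big]\leq \frac{C'e^{C'\|X\|_F}}{\sqrt{e^{2t}-1}}.
\]
The right-hand side is integrable over $t\in(0,\infty)$. A majorant of this one form shows that $f_h$ is defined, justifies the use of Fubini's theorem in the Stein equation, and permits every differentiation under the integral sign. No distinction between the two classes is needed, and the H\"older condition enters only to give the explicit constant in the bound on $|f_h|$. The ingredients are classical, and they are credited in Remarks~\ref{rem:existence} and~\ref{rem:regularity}. The simplification comes from the order in which they are used.

Notation is fixed in Section~\ref{sec:definitions}. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}. Appendix~\ref{app:lemma} contains one elementary lemma, which is needed only for the regularity theorem. No result of \cite{GOR} is used.

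\section{Definitions and notation}\label{sec:definitions}

Fix $\nu,d\in\N=\{1,2,\ldots\}$ and positive definite matrices $\Psi\in\R^{\nu\times\nu}$ and $\Sigma\in\R^{d\times d}$. We write $\|\cdot\|_2$ for the spectral norm. On $\R^{\nu\times d}$ we use the two inner products
\[
\langle A,B\rangle_F=\tr(A^\top B),\qquad
\langle A,B\rangle_*=\langle \Psi^{-1/2}A\Sigma^{-1/2},\Psi^{-1/2}B\Sigma^{-1/2}\rangle_F,
\]
with norms $\|\cdot\|_F$ and $\|\cdot\|_*$. Let $\mathfrak{Z}$ be a $\nu\times d$ matrix of independent standard normal variables, and put $\fN=\Psi^{1/2}\mathfrak{Z}\Sigma^{1/2}$. The law of $\fN$ is the matrix normal distribution $\gamma=\mathcal{N}_{\nu\times d}(0_{\nu\times d},\Psi\otimes\Sigma)$, whose density is proportional to $\exp(-\|X\|_*^2/2)$. We set $\gamma(g)=\EE[g(\fN)]$. Note that $\langle U,\fN\rangle_*=\langle\Psi^{-1/2}U\Sigma^{-1/2},\mathfrak{Z}\rangle_F$ is centered normal with variance $\|U\|_*^2$.

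All function spaces consist of real functions on $\R^{\nu\times d}$. The derivative in the direction $U$ is $\partial_U$, and $\nabla_{ij}=\partial_{E_{ij}}$, where $E_{ij}$ is the matrix unit. The space $C^m$ has its usual meaning, and $C_b^m$ consists of its members with bounded derivatives up to order $m$. The norm $\|\cdot\|_\infty$ is the essential supremum. For $g\in C^m$, the supremum of the operator norm of the $m$th Fr\'echet derivative is
\[
\cM_m(g)=\sup\big\{\|\partial_{U_1}\cdots\partial_{U_m}g\|_\infty:\|U_1\|_F=\cdots=\|U_m\|_F=1\big\}.
\]

For $\alpha\in(0,1]$, the H\"older seminorm and the H\"older--Kantorovich distance are
\[
[g]_\alpha=\sup_{X\neq Y}\frac{|g(X)-g(Y)|}{\|X-Y\|_F^\alpha},\qquad
d_{\mathrm{HK},\alpha}(\mu,\eta)=\sup_{[g]_\alpha\leq1}\Big|\int g\,\rd\mu-\int g\,\rd\eta\Big|,
\]
and $C^{0,\alpha}=\{g:[g]_\alpha<\infty\}$. For an integer $p\geq0$, a function belongs to $\Lip_p$ if its partial derivatives up to order $p$ exist and those of order $p$ are Lipschitz. We let $\Lip_{-1}$ denote the bounded Borel functions. By Rademacher's theorem \cite[Section~3.1]{EG}, a Lipschitz function $g$ is differentiable outside a Lebesgue null set, and on that set we put $\partial_Ug=0$.

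Finally, $\cE$ is the space of Borel functions $g$ such that $|g(X)|\leq Ce^{C\|X\|_F}$ for some $C>0$ and all $X$. It contains $C^{0,\alpha}$ and every $\Lip_p$. Indeed, functions in $C^{0,\alpha}$ are $O(1+\|X\|_F^\alpha)$, and functions in $\Lip_p$ are $O(1+\|X\|_F^{p+1})$, by the mean value theorem and induction on $p$. The constant $C$ may change from one occurrence to the next, but it never depends on the time variable or on the point of evaluation.

\section{Main results}\label{sec:main}

Let $(\mathfrak{B}_t)_{t\geq0}$ be a $\nu\times d$ matrix whose entries are independent standard Brownian motions. Following \cite{GOR}, consider the matrix Ornstein--Uhlenbeck process
\begin{equation}\label{eq:SDE}
\rd\fX_t=-\fX_t\,\rd t+\sqrt2\,\Psi^{1/2}\,\rd\mathfrak{B}_t\,\Sigma^{1/2},
\end{equation}
with semigroup $\cP_tg(X)=\EE[g(\fX_t)\mid\fX_0=X]$. Write $\sigma_t=\sqrt{1-e^{-2t}}$ and, for $t>0$, $\kappa_t=e^{-t}/\sigma_t$. The substitution $e^{-t}=\cos\theta$ turns $\kappa_t\,\rd t$ into $\rd\theta$, so
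\begin{equation}\label{eq:kappa}
\int_0^\infty\kappa_t\,\rd t=\frac{\pi}{2}.
\end{equation}

We first record two standard facts about the semigroup.

\begin{proposition}[Mehler's formula]\label{prop:Mehler}
For $g\in\cE$ and $s,t\geq0$,
\begin{equation}\label{eq:Mehler}
\cP_tg(X)=\EE[g(e^{-t}X+\sigma_t\fN)].
\end{equation}
Moreover, $\cP_tg\in\cE$, $\cP_s\cP_tg=\cP_{s+t}g$ and $\gamma(\cP_tg)=\gamma(g)$. If $g$ is continuous at $X$, then $\cP_tg(X)\to g(X)$ as $t\downarrow0$.
\end{proposition}

In particular, $\gamma$ is both the stationary law and the limiting law of \eqref{eq:SDE}.

\begin{proposition}[Gradient bound]\label{prop:gradient}
For $g\in\cE$ and $t>0$, we have $\cP_tg\in C^1$ and
\begin{equation}\label{eq:gradient}
\partial_U\cP_tg(X)=\kappa_t\,\EE\big[\langle U,\fN\rangle_*\,g(e^{-t}X+\sigma_t\fN)\big].
\end{equation}
Consequently, there is a constant $C$ such that, for all $t>0$ and $X,U\in\R^{\nu\times d}$,
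\begin{equation}\label{eq:majorant}
|\partial_U\cP_tg(X)|\leq C\kappa_t\,\|U\|_F\,e^{C\|X\|_F}.
\end{equation}
\end{proposition}

The next theorem contains Theorem~1 of \cite{GOR}. As there, the generator in the Stein equation is understood as a pointwise limit.

\begin{theorem}[Existence of the solution]\label{thm:existence}
For every $h\in\cE$, the integral
\begin{equation}\label{eq:solution}
f_h(X)=-\int_0^\infty\{\cP_th(X)-\gamma(h)\}\,\rd t
\end{equation}
converges absolutely for all $X\in\R^{\nu\times d}$ and defines a function in $\cE$. At every point $X$ at which $h$ is continuous,
\begin{equation}\label{eq:Stein}
\lim_{s\downarrow0}\frac{\cP_sf_h(X)-f_h(X)}{s}=h(X)-\gamma(h).
\end{equation}
In particular, \eqref{eq:Stein} holds everywhere if $h\in C^{0,\alpha}$ with $\alpha\in(0,1]$, or if $h\in\Lip_p$ with $p\geq0$. If $h\in C^{0,\alpha}$, then also, with $\delta_X$ the point mass at $X$,
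\begin{equation}\label{eq:Holder}
|f_h(X)|\leq\frac{[h]_\alpha}{\alpha}\,d_{\mathrm{HK},\alpha}(\delta_X,\gamma)
\leq\frac{[h]_\alpha}{\alpha}\,\big\{\EE[\|\fN\|_F^\alpha]+\|X\|_F^\alpha\big\}.
\end{equation}
\end{theorem}

\begin{remark}\label{rem:existence}
Formula \eqref{eq:gradient} is the Gaussian integration by parts used in \cite{CM,Meckes,Gaunt,GOR} to bound derivatives of $f_h$. Passing from a gradient bound to convergence to equilibrium is a familiar step in the theory of Markov semigroups; see \cite{BGL}. The calculation that leads from \eqref{eq:solution} to \eqref{eq:Stein} is the usual one, used in pointwise form in \cite{KDV,GOR}. The one-line H\"older estimate behind \eqref{eq:Holder} also appears within the proof of \cite[Lemma~3]{GOR}. Finally, it is known that Poisson equations for ergodic diffusions can be solved for nonsmooth data \cite{PV}. We work in $\cE$ because doing so shortens the proof.
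\end{remark}

We state the regularity estimates along arbitrary directions, so that partial derivatives and operator norms can be treated together. Put
\[
c_m=\sqrt{\frac2\pi}\int_0^{\pi/2}\cos^{m-1}\theta\,\rd\theta=\frac{\Gamma(m/2)}{\sqrt2\,\Gamma(m/2+1/2)},\qquad m\in\N,
\]
so that $c_1=\sqrt{\pi/2}$. An empty product of derivatives is the identity.

\begin{theorem}[Regularity of the solution]\label{thm:regularity}
Let $m\in\N$ and $h\in\Lip_{m-1}\cup\Lip_{m-2}$. Then $f_h\in C^m$ and, for all $U_1,\ldots,U_m\in\R^{\nu\times d}$,
\begin{align}
\|\partial_{U_1}\cdots\partial_{U_m}f_h\|_\infty&\leq\frac1m\,\|\partial_{U_1}\cdots\partial_{U_m}h\|_\infty&&\text{if }h\in\Lip_{m-1},\label{eq:reg.a}\\
\|\partial_{U_1}\cdots\partial_{U_m}f_h\|_\infty&\leq c_m\,\|U_1\|_*\,\|\partial_{U_2}\cdots\partial_{U_m}h\|_\infty&&\text{if }h\in\Lip_{m-2}.\label{eq:reg.b}
\end{align}
\end{theorem}

Choosing the directions gives all six inequalities in Theorem~2 of \cite{GOR}. The H\"older continuity assumed there in part (ii) is not needed.

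\begin{corollary}\label{cor:six}
Let $w_{ij}=\sqrt{(\Psi^{-1})_{ii}(\Sigma^{-1})_{jj}}$ and $w=\|\Psi^{-1/2}\|_2\|\Sigma^{-1/2}\|_2$.
\begin{enumerate}
\item[(i)] Let $m\geq1$. For $h\in\Lip_{m-1}$ and for $h\in C_b^m$, respectively,
\[
\Big\|\Big(\prod_{\ell=1}^m\nabla_{i_\ell j_\ell}\Big)f_h\Big\|_\infty\leq\frac1m\Big\|\Big(\prod_{\ell=1}^m\nabla_{i_\ell j_\ell}\Big)h\Big\|_\infty,
\qquad \cM_m(f_h)\leq\frac1m\,\cM_m(h).
\]
\item[(ii)] For every bounded Borel function $h$,
\[
\|\nabla_{ij}f_h\|_\infty\leq\sqrt{\frac\pi2}\,w_{ij}\,\|h-\gamma(h)\|_\infty,
\qquad \cM_1(f_h)\leq\sqrt{\frac\pi2}\,w\,\|h-\gamma(h)\|_\infty.
\]
\item[(iii)] Let $m\geq2$. For $h\in\Lip_{m-2}$ and for $h\in C_b^{m-1}$, respectively,
\begin{gather*}
\Big\|\Big(\prod_{\ell=1}^m\nabla_{i_\ell j_\ell}\Big)f_h\Big\|_\infty\leq c_m\min_{1\leq k\leq m}\Big\{w_{i_kj_k}\Big\|\Big(\prod_{\ell\neq k}\nabla_{i_\ell j_\ell}\Big)h\Big\|_\infty\Big\},\\
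\cM_m(f_h)\leq c_m\,w\,\cM_{m-1}(h).
\end{gather*}
\end{enumerate}
\end{corollary}

\begin{remark}\label{rem:regularity}
For vectors, the bounds with constant $1/m$ are found in \cite{Barbour,GR,Meckes}. Those with constant $c_m$ are due to Gaunt \cite[Proposition~2.1]{Gaunt}, following the low-order cases in \cite{CM,Meckes}. Our constants arise from the same integrals as theirs. The saving in this part is that the kernel computation and the domination are shared with Theorem~\ref{thm:existence}. The angle $\theta$ is used as a time variable by Rai\v{c} \cite{Raic}, among others.
\end{remark}

\section{Proofs}\label{sec:proofs}

\begin{proof}[\bf Proof of Proposition~\ref{prop:Mehler}]
Applying the product rule to $e^t\fX_t$ in \eqref{eq:SDE} gives
\[
\fX_t=e^{-t}\fX_0+\Psi^{1/2}\Big(\sqrt2\int_0^te^{u-t}\,\rd\mathfrak{B}_u\Big)\Sigma^{1/2}.
\]
The matrix in parentheses has independent $\mathcal{N}(0,\sigma_t^2)$ entries, which proves \eqref{eq:Mehler}. For all $t\geq0$,
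\begin{equation}\label{eq:domination}
|g(e^{-t}X+\sigma_t\fN)|\leq Ce^{C\|X\|_F}e^{C\|\fN\|_F},
\end{equation}
and $\|\fN\|_F$ has exponential moments of all orders. Hence $\cP_tg\in\cE$, and the limit as $t\downarrow0$ follows by dominated convergence. If $\fN'$ is an independent copy of $\fN$, then $a\fN+b\fN'$ has the law of $\sqrt{a^2+b^2}\,\fN$. The semigroup property and the invariance of $\gamma$ therefore follow from $e^{-2t}\sigma_s^2+\sigma_t^2=\sigma_{s+t}^2$ and $e^{-2t}+\sigma_t^2=1$, respectively.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:gradient}]
By \eqref{eq:Mehler}, with a constant $b_t$ that does not depend on $X$,
\[
\cP_tg(X)=b_t\int g(Y)\exp\Big(-\frac{\|Y-e^{-t}X\|_*^2}{2\sigma_t^2}\Big)\,\rd Y.
\]
Fix $t>0$. Uniformly for $X$ in a bounded set, the kernel and its gradient in $X$ are $O(e^{-\varepsilon\|Y\|_F^2})$ for some $\varepsilon>0$. Thus $\cP_tg\in C^1$, and we may differentiate under the integral sign. The operator $\partial_U$ multiplies the kernel by $\kappa_t\langle U,(Y-e^{-t}X)/\sigma_t\rangle_*$, which gives \eqref{eq:gradient}. Inserting \eqref{eq:domination} and $|\langle U,\fN\rangle_*|\leq C\|U\|_F\|\fN\|_F$ gives \eqref{eq:majorant}.
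\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:existence}]
The invariance of $\gamma$ says that
\begin{equation}\label{eq:center}
\cP_th(X)-\gamma(h)=\EE[\cP_th(X)-\cP_th(\fN)].
\end{equation}
By \eqref{eq:majorant} and the mean value theorem on the segment from $\fN$ to $X$,
\begin{equation}\label{eq:key}
|\cP_th(X)-\gamma(h)|\leq C\kappa_t\,\EE\big[\|X-\fN\|_F\,e^{C(\|X\|_F+\|\fN\|_F)}\big]\leq C\kappa_t\,e^{C\|X\|_F},\qquad t>0.
\end{equation}
In view of \eqref{eq:kappa}, the integral \eqref{eq:solution} converges absolutely, $f_h\in\cE$, and Fubini's theorem allows us to apply $\cP_s$ under the integral sign. This shifts the range of integration to $(s,\infty)$, so
\[
\frac{\cP_sf_h(X)-f_h(X)}{s}=\frac1s\int_0^s\{\cP_th(X)-\gamma(h)\}\,\rd t.
\]
If $h$ is continuous at $X$, the integrand tends to $h(X)-\gamma(h)$ as $t\downarrow0$, and \eqref{eq:Stein} follows.

It remains to prove \eqref{eq:Holder}. For $h\in C^{0,\alpha}$, formula \eqref{eq:Mehler} gives $|\cP_th(X)-\cP_th(Y)|\leq[h]_\alpha e^{-\alpha t}\|X-Y\|_F^\alpha$. Inserting this in \eqref{eq:center} and integrating over $t$ yields
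\[
|f_h(X)|\leq\alpha^{-1}[h]_\alpha\,\EE[\|X-\fN\|_F^\alpha].
\]
The last expectation equals $d_{\mathrm{HK},\alpha}(\delta_X,\gamma)$. Indeed, it bounds $|g(X)-\gamma(g)|$ whenever $[g]_\alpha\leq1$, with equality for $g(Y)=\|X-Y\|_F^\alpha$. This $g$ has $[g]_\alpha\leq1$ because $u\mapsto u^\alpha$ is increasing and subadditive on $[0,\infty)$. For the same reason, $\|X-\fN\|_F^\alpha\leq\|X\|_F^\alpha+\|\fN\|_F^\alpha$, which gives the second inequality in \eqref{eq:Holder}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:regularity}]
Let $1\leq k\leq m$ and $t>0$. Since $h\in\Lip_p$ for some $p\geq k-2$, Lemma~\ref{lem:commute} can be applied $k-1$ times. For any directions $U_2,\ldots,U_k$, it gives
\[
\partial_{U_2}\cdots\partial_{U_k}\cP_th=e^{-(k-1)t}\,\cP_t(\partial_{U_2}\cdots\partial_{U_k}h),
\qquad \partial_{U_2}\cdots\partial_{U_k}h\in\Lip_{p-k+1}\subseteq\cE.
\]
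Proposition~\ref{prop:gradient} supplies one further derivative. Hence all partial derivatives of $\cP_th$ of orders $1,\ldots,m$ are continuous and bounded by $C\kappa_te^{C\|X\|_F}$. By \eqref{eq:kappa} and dominated convergence, $f_h\in C^m$ and
\begin{equation}\label{eq:derivative}
\partial_{U_1}\cdots\partial_{U_m}f_h(X)=-\int_0^\infty e^{-(m-1)t}\,\partial_{U_1}\cP_tg(X)\,\rd t,\qquad g=\partial_{U_2}\cdots\partial_{U_m}h.
\end{equation}

If $h\in\Lip_{m-1}$, then $g\in\Lip_0$, and Lemma~\ref{lem:commute} gives $|\partial_{U_1}\cP_tg|\leq e^{-t}\|\partial_{U_1}g\|_\infty$. Since $\int_0^\infty e^{-mt}\,\rd t=1/m$, we obtain \eqref{eq:reg.a}.

If $h\in\Lip_{m-2}$, then $g$ is bounded. Since $\langle U_1,\fN\rangle_*\sim\mathcal{N}(0,\|U_1\|_*^2)$, formula \eqref{eq:gradient} gives $|\partial_{U_1}\cP_tg|\leq\kappa_t\sqrt{2/\pi}\,\|U_1\|_*\|g\|_\infty$. The substitution $e^{-t}=\cos\theta$ in \eqref{eq:derivative} then gives \eqref{eq:reg.b}.

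In both cases essential suprema suffice, because $e^{-t}X+\sigma_t\fN$ has a density.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:six}]
Part (i) comes from \eqref{eq:reg.a}, and parts (ii) and (iii) come from \eqref{eq:reg.b}. In (ii), first replace $h$ by $h-\gamma(h)$, which does not change $f_h$. For the first inequality in each part, take $U_\ell=E_{i_\ell j_\ell}$ and note that $\|E_{ij}\|_*=w_{ij}$. The minimum in (iii) appears because the derivatives of $f_h\in C^m$ commute, so any of the directions may be placed first. For the second inequality in each part, take the supremum over $\|U_1\|_F=\cdots=\|U_m\|_F=1$, and use $\|U\|_*\leq w\|U\|_F$ and $C_b^k\subseteq\Lip_{k-1}$.
\end{proof}

\appendix
\section{A technical lemma}\label{app:lemma}

We prove the usual commutation rule for the Ornstein--Uhlenbeck semigroup in a form that allows derivatives that are unbounded or exist only almost everywhere.

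\begin{lemma}\label{lem:commute}
Let $g\in\Lip_p$ with $p\geq0$, and let $U\in\R^{\nu\times d}$ and $t>0$. Then $\partial_Ug\in\Lip_{p-1}$, and $\partial_U\cP_tg=e^{-t}\cP_t(\partial_Ug)$ everywhere.
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:commute}]
The first assertion follows from the definitions. For $0<|\varepsilon|\leq1$, put $q_\varepsilon(Y)=\{g(Y+\varepsilon e^{-t}U)-g(Y)\}/\varepsilon$. By \eqref{eq:Mehler},
\[
\frac{\cP_tg(X+\varepsilon U)-\cP_tg(X)}{\varepsilon}=\EE[q_\varepsilon(e^{-t}X+\sigma_t\fN)].
\]
We have $|q_\varepsilon(Y)|\leq C(1+\|Y\|_F^p)$ uniformly in $\varepsilon$. This is the Lipschitz condition if $p=0$, and it follows from the mean value theorem and $\partial_Ug\in\Lip_{p-1}$ if $p\geq1$. Also, $q_\varepsilon\to e^{-t}\partial_Ug$ almost everywhere as $\varepsilon\to0$. Since $e^{-t}X+\sigma_t\fN$ has a density, dominated convergence gives the result.
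\end{proof}

\end{document}
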